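# Core Sets for Support Vector Classification under Random Data Loss: A Square-Root Threshold and a Superpolynomial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a core set for support vector classification must be if, after it has been selected, every data point is lost independently with probability $\theta$. Let $\tau=\zeta/\epsilon$ be the order of the usual core set size, where $\zeta$ is the squared ratio of the largest distance between the two classes to the margin. We show that $O(\tau)$ points suffice up to a loss rate of order $\tau^{-1/2}$, and that the worst-case size beyond this threshold is $\tau\,\theta^{-\Theta(\theta^2\tau)}$. We also determine the size, up to a constant factor in the exponent, when the surviving points must express a nearly optimal separating hyperplane. Without losses, this requirement costs nothing in the worst case. Just below the threshold, it raises the size from $\Theta(\tau)$ to $\tau^{\Theta(\log\log\tau)}$. No bound depends on the dimension or on the number of points.

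*Key words:* Support vector machines, core sets, Frank-Wolfe algorithm, random deletion, stochastic sparsification.

## 1. Introduction

The maximum margin between two linearly separable data sets $\mathcal P$ and $\mathcal Q$ is the distance between their convex hulls. An $\epsilon$-core set is a subset of the data that determines this distance up to a factor of $1-\epsilon$. Core sets of size $O(\zeta/\epsilon)$ always exist [3, 5, 8]. Kumar and Yıldırım [10] compute one of this size, for small $\epsilon$, by a linearly convergent first-order algorithm. Their output has a second property that their definition does not demand: the normal of a nearly optimal hyperplane is a difference of convex combinations of its points. We call such a core set *separating*.

A core set is meant to replace the data, and the data may later shrink. Records expire or are withdrawn, and resampling methods discard a random fraction on purpose. In this paper, we assume that each point is lost independently with probability $\theta$. We seek a subset, chosen before the losses are known, whose surviving part is a core set of the surviving data with probability at least $9/10$. Let $N$ denote the worst-case size of the smallest such subset, and let $N_{\rm sep}$ denote its analogue for separating core sets. Define

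$$\tau:=\frac{\zeta}{\epsilon},\qquad \rho:=\theta^2\tau,\qquad \ell:=\log\left(2+\frac{\log(1/\theta)}{\log(2+1/\rho)}\right).$$

For $\zeta\ge2$ and $\epsilon,\theta\in(0,1/2]$, we prove that

$$c\,\tau\,\theta^{-\lfloor c\rho\rfloor}\le N\le C\,\tau\,\theta^{-\lfloor C\rho\rfloor},\tag{1}$$

where $c$ and $C$ are positive absolute constants. If also $\tau\ge C$ and $\theta\ge1/\tau$, then

$$\theta^{-c(\rho+\ell)}\le N_{\rm sep}\le\theta^{-C(\rho+\ell)}.\tag{2}$$

For $\theta\le c/\tau$, an ordinary core set is unlikely to lose any point, and $O(\tau)$ points suffice in both senses. As $\tau\to\infty$, the bounds read as follows.

| Loss rate $\theta$ | $N$ | $N_{\rm sep}$ |
|---|---|---|
| $\tau^{-1/2-s}$, fixed $s\in(0,1/2]$ | $\Theta(\tau)$ | $\tau^{\Theta(\log(1/s))}$ |
| $c\,\tau^{-1/2}$ | $\Theta(\tau)$ | $\tau^{\Theta(\log\log\tau)}$ |
| $\tau^{-1/2+s}$, fixed $s\in(0,1/2)$ | $\exp\Theta(\tau^{2s}\log\tau)$ | $\exp\Theta(\tau^{2s}\log\tau)$ |
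| constant | $\exp\Theta(\tau)$ | $\exp\Theta(\tau)$ |

The closest earlier results concern a bounded number of adversarial deletions. The Helly theorems with tolerance of Montejano and Oliveros [11] and the robust kernels of Agarwal et al. [1] give sizes that grow with the dimension. So do the memory bounds of Cherapanamjeri et al. [2] for deciding separability after deletions. The upper bound in [2] branches on which point of a small certificate is deleted. Applied to a core set algorithm in our setting, that technique gives $\tau\theta^{-O(\theta\tau)}$, which is polynomial only for $\theta=O(1/\tau)$. At $\theta=c\tau^{-1/2}$, it gives $\exp O(\sqrt\tau\log\tau)$, whereas (1) gives $O(\tau)$.

Prabhu et al. [14] protect core sets against corruption of the summary, for objectives that admit sensitivity sampling. Shi et al. [15] show that core sets for polytope distance cannot be merged accurately. The model of selecting a subset before a random set of elements fails is due, for spanning trees, to Goemans and Vondrák [7], and was developed for packing problems in [4]. We know of no previous study of it for margins.

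Our first algorithm is Gilbert's algorithm [6] with a rule for checking whether a point has been lost. It makes only $O(\theta\tau)$ checks in expectation. Its analysis uses the dual objective of the squared-slack formulation in [10, Section 2.3] as a potential. Our second algorithm combines Maurey's sampling argument [13], the perceptron argument [12], and inverse-probability weights [9]. A single execution may use lost points, but their weights cancel in the average over all executions.

Section 2 states the problem precisely. The upper and lower bounds are proved in Sections 3 and 4, and Section 5 lists open problems.

**Notation:** Script letters denote sets, the vectors $e^i$ are orthonormal, and $\log$ is the natural logarithm. The constants $c$ and $C$, and those hidden in asymptotic notation in Sections 2–4, are absolute. We have not tried to optimize them.

## 2. Problem Formulation

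### 2.1. Core Sets

Let $\mathcal S=\mathcal P\cup\mathcal Q$ be a finite, linearly separable family of points in a Euclidean space. Repeated points are allowed and count as different elements. Let $P$ and $Q$ be the matrices whose columns are the points of the two classes. For $\mathcal A\subseteq\mathcal S$, let $\mu(\mathcal A)$ be the minimum of $\|Pu-Qv\|$ over all probability vectors $u$ and $v$ supported on $\mathcal A$. We consider all data sets with

$$\max_{p\in\mathcal P,\,q\in\mathcal Q}\|p-q\|^2\le\zeta\,\mu(\mathcal S)^2.\tag{3}$$

Following [10], a set $\mathcal X\subseteq\mathcal A$ is an *$\epsilon$-core set* of $\mathcal A$ if $(1-\epsilon)\mu(\mathcal X)\le\mu(\mathcal A)$. It is a *separating $\epsilon$-core set* if some probability vectors $u,v$ supported on $\mathcal X$ give a vector $w=Pu-Qv$ with

$$w^T(p-q)\ge(1-\epsilon)\|w\|^2\quad\text{for all }p\in\mathcal P\cap\mathcal A,\ q\in\mathcal Q\cap\mathcal A.\tag{4}$$

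This is the notion used in [5]. It implies that $(1-\epsilon)\|w\|\le\mu(\mathcal A)\le\mu(\mathcal X)\le\|w\|$. Thus $\mathcal X$ is an $\epsilon$-core set, and $w$ separates $\mathcal A$ with margin at least $(1-\epsilon)\mu(\mathcal A)$. If $\mathcal A$ misses one of the classes, every subset is regarded as having both properties.

### 2.2. Random Losses

The set $\mathcal Z\subseteq\mathcal S$ of *lost* points contains each point independently with probability $\theta$. Let $N$ be the least number such that every data set satisfying (3) has a subset $\mathcal X$ of at most $N$ points with

$$\Pr\big[\mathcal X\setminus\mathcal Z\text{ is an }\epsilon\text{-core set of }\mathcal S\setminus\mathcal Z\big]\ge9/10.$$

We define $N_{\rm sep}$ in the same way using separating core sets. Throughout, $\zeta\ge2$ and $\epsilon,\theta\in(0,1/2]$.

## 3. The Algorithms

In this section, we scale the data so that the left-hand side of (3) equals one. Then $1/\zeta\le\|Pu-Qv\|^2\le1$ for all probability vectors $u,v$, and each class has diameter at most two. We fix the tolerance

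$$\eta:=\frac{1}{2\cdot10^6\,\tau}\le\frac{\epsilon\,\mu(\mathcal S)^2}{2\cdot10^6}.\tag{5}$$

Except in Lemma 3.3 and in the statements of the theorems, we assume that $\theta\le1/800$. All ties are broken by a fixed order.

### 3.1. Gilbert's Algorithm with Probes

To *probe* a point is to ask whether it is lost. Algorithm 1 keeps the set $\mathcal H$ of points found to be lost. It probes a point only when the weight of that point is large compared with the duality gap. Our core set will be the union of its outputs over all likely sequences of answers.

**Algorithm 1.** Set $\nu:=32\theta$ and $\mathcal H:=\emptyset$. Start with $u$ and $v$ concentrated on one point each, and repeat the following steps.

1. Set $w:=Pu-Qv$. Find the points $p\in\mathcal P\setminus\mathcal H$ and $q\in\mathcal Q\setminus\mathcal H$ that minimize $w^T(p-q)$, and set $\gamma:=\|w\|^2-w^T(p-q)$.
2. Let $\alpha$ be the largest weight of an unprobed point, or zero if there is none. Set $\beta:=\max\{\gamma,4\nu\alpha\}$. If $\beta\le\eta$, output $(u,v)$ and stop.
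3. *Add-iteration.* If $\gamma\ge4\nu\alpha$, move $(u,v)$ a fraction $\gamma/12$ of the way to the vertex corresponding to $(p,q)$.
4. *Probe-iteration.* Otherwise, probe an unprobed point of weight $\alpha$. If it is lost, add it to $\mathcal H$, set its weight to zero, and renormalize its class. If that weight was one, move it to another point of the class outside $\mathcal H$. If no such point exists, stop and call the run *void*.

### 3.2. Analysis of the Algorithm

Consider the potential

$$\Pi:=\|w\|^2+\nu\sum_{i\text{ unprobed}}(\text{weight of }i)^2-\mu(\mathcal S\setminus\mathcal H)^2,$$

with $\Pi:=0$ at the end of a void run. By convexity, $\mu(\mathcal S\setminus\mathcal H)^2\ge\|w\|^2-2\gamma$. The sum of squared weights is at most $2\alpha$, so

$$0\le\Pi\le2\gamma+2\nu\alpha\le3\beta.\tag{6}$$

**Lemma 3.1** *An add-iteration decreases $\Pi$ by at least $\beta^2/24$. Given the past, a probe-iteration decreases it by at least $\beta^2/(4000\theta)$ in expectation.*

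*Proof.* A step of length $\lambda=\gamma/12$ changes $\|w\|^2$ by at most $-2\lambda\gamma+4\lambda^2$. It increases the middle term of $\Pi$ by at most $\nu(4\lambda\alpha+2\lambda^2)\le\lambda\gamma+2\lambda^2$. The total change is at most $-\gamma^2/24$.

Now suppose that $p\in\mathcal P$ is probed; the other class is symmetric. If $p$ survives, $\Pi$ decreases by $\nu\alpha^2$. We claim that $\Pi$ increases by at most $26\alpha^2$ if $p$ is lost. For $\alpha>1/2$, this holds because $0\le\Pi\le3$ at all times. For $\alpha\le1/2$, the new weights $u'$ satisfy

$$Pu'-Pu=\frac{\alpha}{1-\alpha}(Pu-p)=\alpha(Pu'-p).$$

Since $w^T(Pu-p)=\|w\|^2-w^T(p-Qv)\le\gamma<4\nu\alpha$, the increase in $\|w\|^2$ is at most $4\alpha\gamma+4\alpha^2\le20\alpha^2$. The squared unprobed weights in $\mathcal P$ sum to at most $\alpha$, and they grow by a factor of at most $(1-\alpha)^{-2}\le1+6\alpha$. Finally, $\mu(\mathcal S\setminus\mathcal H)$ cannot decrease. This proves the claim.

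The expected change is therefore at most $\alpha^2(26\theta-(1-\theta)\nu)\le-5\theta\alpha^2$. Substituting $\beta=128\theta\alpha$ completes the proof. □

**Lemma 3.2** *In expectation, Algorithm 1 performs at most $144/\eta$ add-iterations, makes at most $24000\,\theta/\eta$ probes, and finds at most $24000\,\theta^2/\eta$ lost points.*

*Proof.* The function $\Xi(s):=\int_0^s\max\{t,3\eta\}^{-2}dt$ is concave and takes values in $[0,2/(3\eta)]$. Before termination, (6) gives $\Xi'(\Pi)\ge1/(9\beta^2)$. By concavity and Lemma 3.1, an add-iteration decreases $\Xi(\Pi)$ by at least $1/216$, and a probe-iteration decreases it by at least $1/(36000\theta)$ in expectation. Summation yields the first two bounds. The third follows because each probe finds a lost point with conditional probability $\theta$. □

We call a run *short* if each of the three counts is at most 100 times its bound in Lemma 3.2. A run is short with probability at least $0.97$, and then its output has $O(\tau)$ positive weights.

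Let $t$ and $j$ be the integer parts of the limits on probes and on lost points. A run is determined by the positions of the answers "lost" among its probes. If $j\ge1$, then $j\le t\le2j/\theta$, and $\sum_{i\le j}\binom ti\le(2e/\theta)^j$. If $j=0$, there is at most one short run. In both cases,

$$\text{the number of short runs is at most }\theta^{-2j}\le\theta^{-\lfloor C\rho\rfloor}.\tag{7}$$

Constant loss rates can be handled by probing every point that is used.

**Lemma 3.3** *If $\theta>1/800$, then $N\le N_{\rm sep}\le2^{O(\tau)}$.*

*Proof.* Find a surviving starting pair by probing. In Step 1, probe the selected points unless they have been probed before, and repeat the selection until both survive. This executes Algorithm 1 on $\mathcal S\setminus\mathcal Z$ with $\alpha=0$. By the proof of Lemma 3.2, it stops after at most $144/\eta$ add-iterations. Its output satisfies (4), by (5).

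Only $O(\tau)$ probes find a surviving point, and each probe does so with probability at least $1/2$. Hence, with probability at least $9/10$, there are $O(\tau)$ probes in total. Take the union of the supports of the $2^{O(\tau)}$ such runs. □

We now fix a short run that is not void and condition on it. Let $(u,v)$ be its output, and let $w=Pu-Qv$. The unprobed points are still lost independently with probability $\theta$, and each has weight at most $\eta/(128\theta)$.

For each pair $k=(p,q)\in\mathcal P\times\mathcal Q$ that avoids $\mathcal H$, define

$$d^k:=p-q-w,\qquad\sigma_k:=w^Td^k,\qquad\text{so that}\quad\|d^k\|\le2,\quad\sigma_k\ge-\eta.$$

A pair is *alive* if both of its points survive, and *dead* otherwise. Let $\theta_k\le2\theta$ be the probability that $k$ is dead.

Choose a probability vector $b$ on pairs with marginals $u$ and $v$ and with $O(\tau)$ positive entries; any vertex of the transportation polytope will do. Then $\sum_kb_kd^k=0$. Define

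$$a_k:=\frac{b_k}{1-\theta_k}\le2b_k,\qquad\xi:=\sum_{k\text{ alive}}a_kd^k,\qquad m:=400\theta\le\frac12.$$

Let $\mathcal G$ be the event that $\sum_{k\text{ dead}}a_k\le m$.

**Lemma 3.4** *We have $\Pr[\mathcal G]\ge0.99$, $w^T\xi\le2\eta$, and $\mathbb E\|\xi\|^2\le\eta$. On $\mathcal G$, we have $\sum_{k\text{ alive}}a_k\ge1/2$.*

*Proof.* The expected dead weight is at most $4\theta$, and $\sum_ka_k\ge1$. This gives the first and the last claim.

Since $\sum_kb_k\sigma_k=0$ and $\sigma_k\ge-\eta$, we have $\sum_kb_k\max\{\sigma_k,0\}\le\eta$. Hence $w^T\xi\le2\eta$.

The vector $\xi$ has mean zero. The survival indicators of two pairs are independent unless the pairs share an unprobed point, and their covariance is always at most $2\theta$ in absolute value. Therefore,

$$\mathbb E\|\xi\|^2\le32\theta\sum_{i\text{ unprobed}}(\text{weight of }i)^2\le64\theta\alpha\le\eta.\qquad□$$

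**Theorem 3.1** *We have $N\le C\tau\theta^{-\lfloor C\rho\rfloor}$.*

*Proof.* For $\theta>1/800$, we have $\rho=\Theta(\tau)$, and Lemma 3.3 applies. Otherwise, let $\mathcal X$ be the union of the supports of the outputs of all short runs. The size bound follows from (7).

With probability at least $0.95$, either the run is void, in which case a whole class is lost, or it is short, $\mathcal G$ holds, and $\|\xi\|^2\le100\eta$. In the latter case, let $\omega:=\sum_{k\text{ alive}}a_k\ge1/2$. The vector $w+\xi/\omega$ is a convex combination of differences of alive pairs in $\mathcal X$. Thus,

$$\mu(\mathcal X\setminus\mathcal Z)^2\le\|w\|^2+8\eta+400\eta\le\mu(\mathcal S\setminus\mathcal H)^2+410\eta\le(1+\epsilon)\,\mu(\mathcal S\setminus\mathcal Z)^2,$$

where we used $\mathcal H\subseteq\mathcal Z$ and (5). □

### 3.3. Separating Core Sets

The vector $w+\xi/\omega$ has nearly the right norm, but it may violate (4) by an amount of order $\sqrt\eta$. Repairing it requires new points, some of which are lost in turn. Algorithm 2 keeps the number of possible repairs small by reacting to a dead pair only with probability $\theta$. When it does react, it overcorrects by a factor of $1/\theta$.

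We continue to condition on the run fixed above. Set $g:=\lceil m^2/\eta\rceil$ and $r_0:=1000\sqrt\eta$. Define positive sequences $r_j$, $\rho_j$, and $g_j$ by

$$\rho_j=\frac{288\,\theta^2r_j^2}{\eta^2},\qquad g_j=\lceil2\rho_j\rceil,\qquad\rho_{j+1}=\frac{\rho_j^2}{g_j}.\tag{8}$$

Algorithm 2 is defined on the event $\mathcal G$ and uses its own random coins. It maintains a signed weight vector $y$ on pairs, and we write $x:=\sum_ky_kd^k$. To *report* a dead pair $(p,q)$ is to add $p$ to $\mathcal H$ if $p$ is lost, and to add $q$ otherwise.

**Algorithm 2.**

1. Set $y:=a$ and make $g$ independent draws. Each draw returns a dead pair $k$ with probability $a_k/m$, and nothing with the remaining probability. Whenever $k$ is returned, subtract $m/g$ from $y_k$ and report $k$.
2. For $j=0,1,\ldots$, begin phase $j$ by setting $\lambda_j:=\|x\|/r_j$, and repeat the following step.
   - (a) Find the first pair $k$ that avoids $\mathcal H$ and satisfies $-x^Td^k>\lambda_j(\sigma_k+2\eta)$. If there is none, terminate the algorithm.
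   - (b) If $k$ is dead, then with probability $\theta$ make a *correction*: set $\kappa:=1-1/\theta$ and report $k$. In every other case, set $\kappa:=1$. Add $\kappa\lambda_j\eta/24$ to $y_k$.
   - (c) End the phase if it has had $g_j$ corrections or $\lceil g_j/\theta^2\rceil$ steps.

Let us first bound the number of phases. We have $\rho_0=\Theta(\rho)$ and $\rho_{j+1}\le\rho_j/2$. Once $\rho_j\le1/2$, the recursion becomes $\rho_{j+1}=\rho_j^2$. Hence $\rho_J\le\theta^2$ for some $J=O(\log(2+\rho)+\ell)$. Then $r_J\le\eta/2$, so at the start of phase $J$ every pair satisfies $-x^Td^k\le2\lambda_Jr_J\le\lambda_J\eta$. The algorithm therefore terminates by that time, and

$$g+\sum_{j<J}g_j=O(\rho+\ell).\tag{9}$$

A *transcript* records the results of the draws, the steps at which corrections occurred, and the reported points. It determines $y$, $\mathcal H$, and all selected pairs.

**Lemma 3.5** *Given the transcript preceding a step, a correction occurs at that step with probability at most $2\theta^2$.*

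*Proof.* Consider the probability of the transcript as a function of $\mathcal Z$. It is zero unless $\mathcal Z\supseteq\mathcal H$. On such sets, it is a product of constants and of factors of the following kinds:

- the indicator of $\mathcal G$;
- $\max\{0,\,1-\sum_{k\text{ dead}}a_k/m\}$, for an empty draw;
- the indicator that $p$ survives, when the point $q$ of a pair $(p,q)$ is reported;
- $1-\theta\cdot\mathbf 1[k\text{ dead}]$, for a step without a correction.

Each factor is nonnegative and cannot increase when a point is added to $\mathcal Z$. Comparing $\mathcal Z\cup\{i\}$ with $\mathcal Z\setminus\{i\}$ shows that each $i\notin\mathcal H$ is lost with conditional probability at most $\theta$. The selected pair is thus dead with conditional probability at most $2\theta$. □

Let $\Lambda$ be the sum of $\lambda_j$ over the phases that are started. Let $\Upsilon$ be the sum over all steps of the positive quantities $-(\eta/24)\,x^Td^k$, evaluated before the step. In the next lemma, expectations are over both $\mathcal Z$ and the coins, and all variables are taken to be zero outside $\mathcal G$.

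**Lemma 3.6** *The final vector $x$ satisfies $\mathbb E\|x\|^2\le5\eta$. Furthermore, $\mathbb E\Lambda\le1/200$ and $\mathbb E\Upsilon\le5000\eta$.*

*Proof.* Given $\mathcal Z$, the vector $x$ produced by the draws has mean $\xi$ and total variance at most $4m^2/g\le4\eta$. By Lemma 3.4, we initially have $\mathbb E\|x\|^2\le5\eta$.

Consider a step of phase $j$, and write $s:=\lambda_j\eta/24$ and $z:=-x^Td^k$. The selection rule gives $z>\lambda_j\eta=24s$. By Lemma 3.5, given the transcript, $\mathbb E\kappa\ge1-2\theta\ge3/4$ and $\mathbb E\kappa^2\le3$. The conditional expected change in $\|x\|^2$ is therefore at most

$$-\tfrac32sz+12s^2\le-sz\le-\lambda_j^2\eta^2/24.\tag{10}$$

This proves the first claim.

Next, condition on the transcript at the start of phase $j$, when $\|x\|=\lambda_jr_j$. If $\lambda_j=0$, the algorithm terminates at once. Otherwise, (10) bounds the expected number of steps in the phase by $24r_j^2/\eta^2$. By Lemma 3.5, the expected number of corrections is at most $48\theta^2r_j^2/\eta^2$. Markov's inequality shows that phase $j+1$ is started with probability at most

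$$\frac{72\,\theta^2r_j^2}{\eta^2g_j}=\frac{\rho_j}{4g_j}.$$

Set $\lambda_{j+1}:=0$ if it is not started. The Cauchy-Schwarz inequality, (10), and (8) give

$$\mathbb E\lambda_{j+1}\le\sqrt{\frac{\rho_j}{4g_j}}\cdot\frac{\lambda_jr_j}{r_{j+1}}=\frac{\lambda_j}{2}.$$

Hence $\mathbb E\Lambda\le2\sqrt{5\eta}/r_0\le1/200$.

Finally, by (10), the conditional expectation of the sum of $sz$ over phase $j$ is at most $\lambda_j^2r_j^2$. This phase thus contributes at most $\lambda_jr_j^2$ to $\Upsilon$ in conditional expectation, and $\mathbb E\Upsilon\le r_0^2\,\mathbb E\Lambda\le5000\eta$. □

**Theorem 3.2** *We have $N_{\rm sep}\le\theta^{-C(\rho+\ell)}$.*

*Proof.* By Lemma 3.3, we may assume that $\theta\le1/800$. Let $\mathcal X$ consist of all points used in a short run of Algorithm 1, or in any possible transcript of Algorithm 2 following such a run.

We first count these points. The draws affect the subsequent steps only through the multiset of their results. Since $\tau/g=O(\theta^{-2})$, the number of multisets is at most $\binom{O(\tau)+g}{g}=\theta^{-O(g)}$. Phase $j$ is described by at most $g_j$ positions among $\lceil g_j/\theta^2\rceil$, together with one bit for each position. This gives $\theta^{-O(g_j)}$ possibilities. Each transcript uses $O(\tau+\theta^{-2}\sum_{j<J}g_j)$ points. The size bound now follows from (7), (9), and $\tau=\rho\theta^{-2}$.

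Next, fix a short run that is not void. Let a bar denote the expectation of a final value over the coins alone, with $\mathcal Z$ fixed. By Lemmas 3.4 and 3.6, and by the inequalities of Markov and Jensen, with probability at least $0.96$ the event $\mathcal G$ holds and

$$\|\bar x\|^2\le500\eta,\qquad\bar\Lambda\le1/2,\qquad\bar\Upsilon\le5\cdot10^5\eta.$$

Since $0.97\cdot0.96>0.9$, it suffices to establish (4) for every such $\mathcal Z$.

If $k$ is dead, then $y_k$ has mean zero after the draws, and each later increment has conditional mean zero. Thus $\bar y_k=0$. If $k$ is alive, then $\bar y_k\ge a_k$. It follows that $\omega:=\sum_k\bar y_k\ge1/2$, and that

$$\hat w:=w+\bar x/\omega$$

is a convex combination of differences of alive pairs in $\mathcal X$.

Let $k=(p,q)$ be any alive pair of $\mathcal S$. It avoids $\mathcal H$ in every execution, and $\sigma_k+2\eta>0$. The termination test therefore gives $\bar x^Td^k\ge-\bar\Lambda(\sigma_k+2\eta)$. As $\bar\Lambda\le\omega$, we obtain $\hat w^Td^k\ge-2\eta$.

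Every selected pair satisfies $\lambda_j\sigma_k<-x^Td^k$ at the time of its selection. Hence

$$w^T\bar x=\sum_{k\text{ alive}}\bar y_k\sigma_k\le w^T\xi+\bar\Upsilon\le2\eta+\bar\Upsilon.$$

Combining these estimates with (5), we conclude that every alive pair satisfies

$$\|\hat w\|^2-\hat w^T(p-q)=\frac{w^T\bar x}{\omega}+\frac{\|\bar x\|^2}{\omega^2}-\hat w^Td^k\le2\cdot10^6\eta\le\epsilon\|\hat w\|^2.\qquad□$$

We remark that the probability of each transcript depends only on $\mathcal Z\cap\mathcal X$. Once the transcripts are stored, $\hat w$ can be computed without access to the points outside $\mathcal X$.

### 3.4. Nonlinearly Separable and Inseparable Cases

Both algorithms use the data only through inner products, so the theorems hold in the feature space of any kernel. The formulation that penalizes squared classification errors is a separable problem for the kernel matrix with a constant added to its diagonal [10, Section 2.3]. This modification commutes with the removal of points. The upper bounds therefore apply to that formulation as well, with $\zeta$ measured in the modified feature space.

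## 4. Lower Bounds

Set $h^2:=3/(\zeta-1)\le6/\zeta$. In every instance below, the $e^0$-coordinate equals $h$ on $\mathcal P$ and zero on $\mathcal Q$, and $\|p-q\|^2\le h^2+3$ for all $p\in\mathcal P$ and $q\in\mathcal Q$. Thus (3) holds.

### 4.1. Core Sets

Our first construction assigns private points to each likely pattern of losses, in the spirit of the examples in [2, 11]. Each group of private points is a copy of the simplex that gives the classical lower bound [3, 5].

**Theorem 4.1** *We have $N\ge c\tau\theta^{-\lfloor c\rho\rfloor}$.*

*Proof.* Suppose first that $\rho\ge2\cdot10^8$. Let $n:=\lfloor\theta\tau/10^5\rfloor$, so that $\theta n\ge\rho/(2\cdot10^5)\ge1000$. Call $\mathcal B\subseteq\{1,\ldots,n\}$ *typical* if $0.9\theta n\le|\mathcal B|\le1.1\theta n$.

Let $\mathcal P:=\{he^0+e^i:1\le i\le n\}$. For each typical $\mathcal B$, the class $\mathcal Q$ contains a *cloud* of $M$ points. Each of them is the mean of $\{e^i:1\le i\le n,\ i\notin\mathcal B\}$ plus a unit vector in a new coordinate of its own. We take $M\ge4\tau$ sufficiently large.

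Let $\mathcal X$ be as in the definition of $N$, and let $\mathcal A$ index the lost points of $\mathcal P$. By Chebyshev's inequality, with probability at least $3/4$ the set $\mathcal A$ is typical, at least $M/4$ points of its cloud survive, and $\mathcal X\setminus\mathcal Z$ is an $\epsilon$-core set.

On this event, $\mu(\mathcal S\setminus\mathcal Z)^2\le h^2+4/M$. Since $(1-\epsilon)^{-2}\le1+6\epsilon$, we get $\mu(\mathcal X\setminus\mathcal Z)^2\le h^2+40/\tau$. Optimal weights on $\mathcal X\setminus\mathcal Z$ consequently satisfy

$$\sum_{i\in\mathcal A}(Qv)_i^2+\|v\|^2\le40/\tau.\tag{11}$$

Call the cloud of $\mathcal B$ *close* if $|\mathcal A\setminus\mathcal B|\le|\mathcal A|/20$. If the other clouds carried at least half of the weight of $v$, then $\sum_{i\in\mathcal A}(Qv)_i\ge|\mathcal A|/(40n)$. The first sum in (11) would then be at least

$$\frac{|\mathcal A|}{1600n^2}\ge\frac{0.9\,\theta}{1600n}>\frac{40}{\tau}.$$

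The close clouds therefore carry at least half of the weight. By (11), they contain at least $\tau/160$ points of $\mathcal X$.

On the other hand, given $|\mathcal A|=s$, a fixed cloud is close with probability at most

$$\binom{s}{\lfloor s/20\rfloor}(1.1\theta)^{0.95s}\le\big(1.35\,\theta^{0.95}\big)^s\le\theta^{s/2}.$$

Taking expectations over typical $\mathcal A$ gives $|\mathcal X|\,\theta^{0.45\theta n}\ge(3/4)(\tau/160)$, which proves the assertion in this case.

For $\rho<2\cdot10^8$, it suffices to show that $N\ge\tau/40$. Take ten copies of $he^0$ as $\mathcal P$, and $M$ further orthonormal vectors as $\mathcal Q$. The argument leading to (11) gives $\|v\|^2\le40/\tau$, so $v$ has at least $\tau/40$ positive entries. □

### 4.2. Separating Core Sets

The next construction is a tree of simplices. When a vertex of one simplex is lost, the separation condition forces weight onto the simplex attached to that vertex. The forced weights decay by repeated squaring, as in (8).

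**Lemma 4.1** *Let $n:=\lceil16/\theta\rceil$ and $R:=260+96n^2/\tau$. If $L\ge1$ is an integer with $R^{2^{L-1}}\le2n$, then $N_{\rm sep}\ge\frac12\theta^{-(L-1)}$.*

*Proof.* The hypothesis implies that $n\ge130$, and that $\kappa_j:=R^{2^j}/(2n)\le1$ for $0\le j<L$. Take a complete $n$-ary tree of depth $L$ with root $o$, and give each node $t$ its own coordinate $e^t$. For an internal node $t$ of depth $j$, let $f^t$ be the mean of $e^s$ over its children $s$. For each such child, place the point

$$p^s:=he^0+e^s-f^t+\kappa_je^t$$

in $\mathcal P$. Add ten copies of $he^0$ to $\mathcal P$, and let $\mathcal Q$ consist of ten copies of $e^o/n$.

Call a path $o=t_0,t_1,\ldots,t_{L-1}$ down the tree *good* if the points of $t_1,\ldots,t_{L-1}$ are lost and each node on the path has at most 31 lost children. By Chebyshev's inequality, an internal node has between 2 and 31 lost children with probability at least $0.9$. Different subtrees are independent, and $0.1+(1/8)^2\le1/8$. Induction on the depth therefore shows that a good path exists with probability at least $7/8$.

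Let $\mathcal X$ be as in the definition of $N_{\rm sep}$. With probability at least $1/2$, a good path exists, copies of both $he^0$ and $e^o/n$ survive, and some $w=Pu-Qv$ supported on $\mathcal X\setminus\mathcal Z$ satisfies (4) for $\mathcal S\setminus\mathcal Z$. We work on this event.

Write $w=he^0+y$. Since $\|w\|^2\le4\mu(\mathcal S\setminus\mathcal Z)^2\le4(h^2+n^{-2})$, condition (4) implies that

$$y^T(e^s-f^t)+\kappa_jy_t\ge y_o^2+\frac{y_o}{n}-\epsilon\|w\|^2\ge-\frac{24}{\tau}-\frac{3}{n^2}\tag{12}$$

for every surviving child $s$ of a node $t$ of depth $j$.

Let $W_t$ be the total weight of the children of $t$, and let $t^-$ be the parent of $t$. With the conventions $u_o:=0$, $W_{o^-}:=1$, and $\kappa_L:=0$, every node $t$ of depth $j$ satisfies

$$y_t=u_t+\kappa_jW_t-W_{t^-}/n.\tag{13}$$

Now let $t=t_j$ lie on the good path. For its children $s$, the numbers $z_s:=u_s+\kappa_{j+1}W_s$ are nonnegative and sum to at most one. By (13), $y^T(e^s-f^t)$ equals $z_s$ minus the mean of these numbers. Its average over the surviving children is therefore at most $1/(n-31)-1/n\le62/n^2$. Averaging (12) yields

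$$\kappa_jy_t\ge-\frac{24}{\tau}-\frac{65}{n^2}=-\frac{R}{4n^2},\qquad\text{that is,}\qquad y_t\ge-\frac{R^{1-2^j}}{2n}.$$

Suppose that $W_{t^-}\ge R^{1-2^j}$, which holds for $j=0$. Since $u_t=0$, equation (13) gives $\kappa_jW_t\ge R^{1-2^j}/(2n)$, and hence $W_t\ge R^{1-2^{j+1}}$. By induction, $W_{t_{L-1}}>0$.

Thus, with probability at least $1/2$, the set $\mathcal X$ contains the point of a leaf whose $L-1$ proper ancestors other than the root are all lost. A fixed leaf has this property with probability $\theta^{L-1}$. Therefore $|\mathcal X|\,\theta^{L-1}\ge1/2$. □

**Theorem 4.2** *If $\tau\ge C$ and $\theta\ge1/\tau$, then $N_{\rm sep}\ge\theta^{-c(\rho+\ell)}$.*

*Proof.* For large $\tau$, we have $c\tau\ge\sqrt\tau\ge\theta^{-1/2}$. Theorem 4.1 then gives

$$\log N_{\rm sep}\ge\log N=\Omega\big((1+\rho)\log(1/\theta)\big).$$

This suffices when $\ell$ is bounded by a constant. For larger $\ell$, note that $\log R=O(\log(2+1/\rho))$ in Lemma 4.1, whereas $\log(2n)\ge\log(1/\theta)$. The lemma thus applies with $L\ge\ell-O(1)$, and it gives $\log N_{\rm sep}=\Omega(\ell\log(1/\theta))$. The larger of the two bounds proves the assertion. □

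Theorems 3.1 and 4.1 establish (1), and Theorems 3.2 and 4.2 establish (2).

## 5. Concluding Remarks

Core sets of the usual size tolerate random losses up to a rate of order $\sqrt{\epsilon/\zeta}$, and no further. Random losses also distinguish two guarantees that Frank-Wolfe methods normally deliver together. Just below the threshold, preserving the margin takes $O(\zeta/\epsilon)$ points, whereas preserving an expansion of a good hyperplane takes superpolynomially many.

Our bounds determine the exponents only up to constant factors, and only for a fixed probability of success. The exact constants and the dependence on that probability remain open. Another open case is the stricter requirement, in the spirit of [8], that the maximum-margin hyperplane of $\mathcal X\setminus\mathcal Z$ itself satisfy (4). Our lower bounds apply to it, but our upper bounds do not.
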